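# The Adaptation Frontier of Heavy-Tailed Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In heavy-tailed bandits with an unknown moment bound, forced exploration gives the optimal tradeoff between worst-case and fixed-instance regret. An opponent can block exploration and exploit every error in a mixed strategy. We determine the tradeoff in its presence. The setting is a finite episodic zero-sum Markov game with unknown transitions, bandit feedback, and an arbitrary opponent whose actions are observed. Regret is measured against the value of the game.

Suppose each player has at least two actions and the payoffs have $p$th absolute moments at most $u$, with $p\in(1,2]$ known and $u$ unknown. Worst-case regret $u^{1/p}T^{a+o(1)}$ and regret $T^{b+o(1)}$ on every fixed game are jointly attainable exactly when

$$a\ge \frac p{2p-1},\qquad a+\frac{p-1}{p}\,b\ge1,\qquad b\ge\frac2p-1 .$$

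The last constraint has no bandit counterpart. Meeting it requires no tail information. One learner has regret $O(T^{2/p-1}\log^4T)$ on every fixed game and for every $p$, with no uniqueness or genericity assumption. Finite variance therefore suffices for polylogarithmic regret in every such game. We also show that, unlike in bandits, an unknown order has a polynomial price once worst-case guarantees are required. Our learner is not computationally efficient, and its constants depend on the size of the game.

## 1 Introduction

Consider sequential decisions whose payoffs satisfy only

$$\mathbb E|X|^p\le u,\qquad p\in(1,2].\tag{1}$$

Write $\gamma=\gamma_p=(p-1)/p$. For bandits, the cost of not knowing $u$ is now understood. Fixed-instance regret $T^\rho$ is compatible with worst-case regret $u^{1/p}T^{1-\rho\gamma}$, and with nothing polynomially smaller. For $\rho\le2/3$, one policy achieves this for all $p$ (Dewasurendra, 2026; see also Genalti and Metelli, 2026).

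That result rests on two properties of bandits. The learner can sample any arm on a schedule, so it needs no confidence radius. An optimal arm also stays optimal under small estimation errors, so exploitation eventually costs nothing.

Both properties fail in a game. The opponent helps decide which payoffs are sampled. An optimal strategy is usually mixed, and an error of size $\delta$ in it can be exploited at rate $\delta$. Even with bounded noise of known range, the polylogarithmic guarantees we know under bandit feedback cover mixed equilibria only in $2\times2$ matrix games (Maiti et al., 2025).

We find the frontier for all finite episodic zero-sum Markov games. Up to logarithms, it is

$$\boxed{\begin{array}{c}\text{fixed game: } T^{\rho},\qquad \text{worst case: } u^{1/p}T^{1-\rho\gamma},\\[2pt] \dfrac2p-1\le\rho\le\dfrac p{2p-1}\end{array}}\tag{2}$$

Thus the bandit line survives the loss of forced exploration, but mixed play cuts it off at the new exponent $2/p-1$.

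**Algorithmic idea.** The learner always plays a maximin strategy of some model. Its regret is then bounded by that of an online linear problem on the graph of the value function. This graph is neither convex nor smooth. We split it into smooth strata with a triangular property. For every ranking of the coordinates, each coordinate is either free or determined by higher-ranked ones. When the ranking follows the sample counts, rarely seen payoffs cannot contaminate frequently seen ones.

The learner identifies the correct stratum and runs a regularized leader on it. It pays about $\sum_eN_e\,\mathrm{err}_e^2$, where $N_e$ is a sample count and $\mathrm{err}_e$ an estimation error. The usual optimistic analysis pays $\sum_eN_e|\mathrm{err}_e|$. Errors of order $N_e^{-\gamma}$ give $T^{1-2\gamma}=T^{2/p-1}$. A scale-free guard supplies the worst-case bound.

Table 1: Fixed-instance guarantees against the value, under bandit feedback and up to logarithms.

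| Method | Problems | Tail information | Regret |
|---|---|---|---|
| O'Donoghue et al. (2021) | matrix games | known light tails | $\sqrt T$ |
| Xie et al. (2020) | Markov games | known range | $\sqrt T$ |
| Maiti et al. (2025) | $2\times2$ games | known range | $1$ |
| ForceMoM | bandits | none | $T^\rho$ |
| StratLeader, $\rho=0$ | all Markov games | none | $T^{2/p-1}$ |

**Contributions.**

- We give a parameter-free learner with regret $O(T^{2/p-1}\log^4T)$ on every fixed game satisfying (1), including degenerate games. The exponent is optimal even when $p$ and $u$ are known.
- For known $p$ and unknown $u$, we characterize all attainable pairs of worst-case and fixed-instance exponents.
- For $\rho\in[1/3,2/3]$, one learner attains (2) for all $p\in[3/2,2]$. We prove that the range of orders cannot be enlarged to all of $(1,2]$.

## 2 Setting and Adaptation Criteria

A finite state set is divided into layers $1,\dots,H$, followed by a terminal state. Each episode starts at $s_1$. At state $s$, the learner and the opponent simultaneously choose actions $i$ and $j$ from finite sets. We call $e=(s,i,j)$ an *entry*. A visit to $e$ produces an independent draw, from a law $\nu_e$, of a payoff and a state in the next layer. The learner observes $j$, the payoff, and that state.

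The learner knows only the *size* of the game, meaning its layers and action sets. It is not given the number of episodes. The opponent may know $\nu$, the learner's algorithm, and the entire past.

A *model* $\theta=(r_e,P_e)_e$ lists a mean payoff and a transition vector for each entry. Its values vanish at the terminal state and satisfy

$$W^\theta(s)=\operatorname{val}\big[r_{(s,i,j)}+P_{(s,i,j)}W^\theta\big]_{i,j},$$

where val is the value of a matrix game. To *play* $\theta$ is to use a maximin strategy of this matrix at each state. The true model is $\theta^*=(r^*,P^*)$, with values $W^*$ and $V=W^*(s_1)$. If episode $t$ visits $e_{t,1},\dots,e_{t,H}$, put

$$g_t=V-\sum_hr^*_{e_{t,h}},\qquad R_T(\nu)=\sup_{\text{opponents}}\mathbb E\sum_{t=1}^Tg_t .$$

Let $\mathcal H_{p,u}$ contain the games of the given size in which every payoff satisfies (1). With $\sigma=u^{1/p}$, we have $|r_e^*|\le\sigma$ and $|g_t|\le2H\sigma$.

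A learner *attains* $(a,b)\in[0,1]^2$ *at order* $p$ if, for every $\epsilon>0$,

$$\sup_{u>0,\ T\ge1}\ \sup_{\nu\in\mathcal H_{p,u}}\frac{R_T(\nu)}{u^{1/p}T^{a+\epsilon}}<\infty$$

and $R_T(\nu)=O(T^{b+\epsilon})$ for each fixed $\nu$ with finite $p$th moments.

Unless stated otherwise, $C$ depends only on the size of the game. We write $|\cdot|$ for the Euclidean norm, and $B(z,r)$ and $\bar B(z,r)$ for open and closed balls. Expectation given the history before episode $t$ is $\mathbb E_t$.

## 3 A Regularized Leader on the Value Graph

### 3.1 Triangular strata

Let

$$\Gamma=\{(W^\theta(s_1),\theta):\theta\text{ is a model}\}\subset\mathbb R^d .$$

Coordinate $0$ is the value, and every other coordinate belongs to one entry. We identify a model with its point in $\Gamma$. The set $\Gamma$ is closed, and it is semialgebraic by the Tarski–Seidenberg theorem.

**Lemma 1 (Triangular strata).** *There are closed semialgebraic sets $\Gamma=F_0\supseteq F_1\supseteq\dots\supseteq F_{d+1}=\emptyset$ and a semialgebraic function $\kappa:\Gamma\to[1,\infty)$ with the following property. Let $z\in F_k\setminus F_{k+1}$ and $\kappa=\kappa(z)$. Then $B(z,1/\kappa)$ misses $F_{k+1}$. For every ordering of the coordinates, there are a coordinate set $I$ and a $C^2$ map $\psi:B(z_I,1/\kappa)\to F_k$ such that*

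*(a) $\psi(x)_I=x$, and $\psi(y_I)=y$ for all $y\in F_k\cap B(z,1/\kappa)$;*

*(b) all first and second partial derivatives of $\psi$ are bounded by $\kappa$;*

*(c) $\partial\psi_l/\partial x_{l'}\equiv0$ whenever $l'$ comes after $l$.*

The proof is in Appendix A. The sets $F_k$ depend only on the size of the game, so the learner may use them.

### 3.2 The algorithm

StratLeader takes a design order $\bar p\in(1,2]$ and an exponent

$$0\le\rho\le\frac{\bar p}{2\bar p-1}=\frac1{1+\bar\gamma},\qquad \bar\gamma=\gamma_{\bar p}.\tag{3}$$

It restarts in *runs* of lengths $1,2,4,\dots$. For a run of length $T$, set

$$\Lambda=\log(eT),\quad\lambda=\log(e\Lambda),\quad M=\log(e\lambda),\quad n_0=\lceil\Lambda^2T^\rho\rceil,\quad\beta=\Lambda^3T^{-\rho\bar\gamma}.$$

When $\rho=0$, the design order plays no role.

**Phases.** A run is divided into phases. At the start of a phase, let $N_e$ be the number of visits to $e$ so far in the run, or $1$ if there are none. The phase ends after the first episode in which some $e$ receives its $N_e$th visit of the phase. There are at most $C\Lambda$ phases. An entry is *young* in a phase if it starts with fewer than $n_0$ visits, and *mature* otherwise. A coordinate $l$ belonging to $e$ has weight $N_l=N_e$.

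**Estimates.** These are fixed at the start of the phase. Let $\hat P_e$ be the empirical transition vector, or uniform if there are no samples. Split the payoffs of $e$ into $q=2\lceil3\Lambda\rceil+1$ equal blocks, discarding any remainder. Let $\hat r_e$ and $\hat\mu_e$ be the medians of the block means of $X$ and $|X|$. Both are zero if there are fewer than $q$ samples. Put $\hat\sigma=\max_e\hat\mu_e$, so that $|\hat r_e|\le\hat\sigma$.

**Leader.** Let $\hat z\in\Gamma$ be the model with $(\hat r_e,\hat P_e)$ at mature entries, and with payoff $M$ and uniform transitions at young ones. Take the largest $k$ for which $F_k$ meets $\bar B(\hat z,\lambda^{-3})$. Let $\bar z$ minimize $\sum_{l\ge1}N_l(y_l-\hat z_l)^2$ over this intersection. Put

$$\mathcal K=F_k\cap\bar B(\bar z,1/\lambda),\qquad\|y\|_t^2=t\,y_0^2+\sum_{l\ge1}N_ly_l^2 .$$

In the $t$th episode of the phase, play

$$z_t\in\arg\min_{y\in\mathcal K}\Big\{\sum_{t'<t}\langle\phi_{t'},y\rangle+\lambda\|y-\bar z\|_t^2\Big\}.\tag{4}$$

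Here, with $W_t$ the value function of $z_t$, the vector $\phi_t$ is defined by

$$\langle\phi_t,(v,r,P)\rangle=\sum_h\big(r_{e_{t,h}}+P_{e_{t,h}}W_t\big)-v .\tag{5}$$

All minima are over compact sets, and ties are broken lexicographically.

**Guard.** Let $\omega_e=\sqrt{n_0/N_e}$ at young entries and $\omega_e=0$ at mature ones. The guard model has transitions $\hat P$ and payoffs

$$r_e^+=\hat r_e/\hat\sigma+\omega_e,\qquad\text{with }0/0=0 .$$

Let $W^+$ be its value function and $v^+=W^+(s_1)$. The *deficit* of an episode is $\delta_t=v^+-\sum_hr^+_{e_{t,h}}$. It satisfies $|\delta_t|\le3H\sqrt{n_0}$. Once the deficits of the phase sum to more than $\beta T$, the learner abandons (4) and plays the guard model until the phase ends. We speak of *leader episodes* and *guard episodes* accordingly.

### 3.3 An online bound and an estimation bound

The next lemma is deterministic. Its right side is quadratic in the error of the center $\bar z$. It does not involve the error in the value, which the opponent can keep large by hiding an entry.

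**Lemma 2 (Second-order regret).** *Let $z\in F_k\setminus F_{k+1}$, $G\ge1$, and $\lambda\ge20d^3\kappa(z)^2G^2$. Let $\bar z\in F_k$ satisfy $|\bar z-z|\le\lambda^{-2}$. Suppose $\phi_1,\dots,\phi_n$ have $\phi_{t,0}=-1$ and, for $l\ge1$,*

$$|\phi_{t,l}|\le G,\qquad\sum_t|\phi_{t,l}|\le GN_l .$$

*Then the points (4) satisfy*

$$\sum_{t=1}^n\langle\phi_t,z_t-z\rangle\le\lambda^2\sum_{l\ge1}N_l(\bar z_l-z_l)^2+1+\log n .$$

The proof is in Appendix B.

Fix $\nu\in\mathcal H_{p,u}$ and let $\mu_e=\mathbb E_{\nu_e}|X|$. Call a phase *accurate* if, for all $e$ and $s'$,

$$\begin{aligned}|\hat r_e-r_e^*|+|\hat\mu_e-\mu_e|&\le C\sigma(\Lambda/N_e)^\gamma,\\ |\hat P_e(s')-P_e^*(s')|&\le C\sqrt{P_e^*(s')\Lambda/N_e}+C\Lambda/N_e .\end{aligned}\tag{6}$$

Accuracy is determined when the phase starts. It implies $\hat\sigma\le C\sigma$, because $\hat\mu_e=0$ when $N_e<q$.

**Lemma 3 (Estimates).** *With probability at least $1-C/T^2$, every phase of a run of length $T$ is accurate.*

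*Proof.* Draw the samples of each entry in advance. For $n\ge q$ samples, Lemma 1 of Dewasurendra (2026) states that a median of $q$ means has error above $x$ with probability at most $(64u(q/n)^{p-1}x^{-p})^{(q+1)/2}$. Choosing $x$ so that the base equals $1/e$ makes this at most $T^{-3}$. Apply it to $X$ and to $|X|$. For $n<q$, the first line of (6) holds trivially. Bernstein's inequality gives the second line. Take a union bound over $e$, $s'$, and $n\le T$. □

Inaccurate phases thus contribute at most $C\sigma$ to the expected regret of a run. We omit them below.

## 4 Worst-Case Regret

The estimate $\hat\sigma$ may be far below $\sigma$, so the guard's bonus need not be a valid confidence radius. However, maximin strategies do not change when a model is multiplied by a positive number. The analysis may therefore choose a multiplier that the learner does not know.

Put $\Omega_t=\sum_h\Lambda n_0/N_{e_{t,h}}$. Within a phase, $\sum_t\Omega_t\le C\Lambda n_0$. Also $\sum_h\omega_{e_{t,h}}\le\Omega_t$.

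**Lemma 4 (Guard).** *In an accurate phase there is a number $m\in(0,C\sigma]$, determined at its start, such that every episode satisfies*

$$g_t\le m\delta_t+C\sigma(T^{-\rho\gamma}+\Omega_t).\tag{7}$$

*In a guard episode, moreover,*

$$\delta_t=\zeta_t+C(n_0^{-1/2}+\Omega_t)\quad\text{with}\quad\mathbb E_t\zeta_t\le0 .\tag{8}$$

*Proof.* We have $|W^*|\le H\sigma$ and $\min\{1,\sqrt x\}\le x^\gamma$. Hence (6) gives, with $\varepsilon=C\sigma(\Lambda/n_0)^\gamma\le C\sigma T^{-\rho\gamma}$,

$$|\hat r_e-r_e^*|+|(\hat P_e-P_e^*)W^*|\le\varepsilon(n_0/N_e)^\gamma\le\varepsilon(1+\omega_e).$$

Take $m=\max\{\hat\sigma,\varepsilon\}$. Then $|m\hat r_e/\hat\sigma-\hat r_e|\le m-\hat\sigma\le\varepsilon$. It follows that

$$r_e^*+P_e^*W^*\le mr_e^++\hat P_eW^*+2\varepsilon,\qquad r_e^*\ge mr_e^+-2\varepsilon-2m\omega_e .$$

The value of a matrix is monotone, positively homogeneous, and commutes with adding constants. Backward induction on the first inequality gives $V\le mv^++2H\varepsilon$. Summing the second along the episode proves (7).

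For (8), put $\alpha=n_0^{-1/2}$ and $Y=W^++H$, so that $0\le Y\le3H\sqrt{n_0}$. By (6),

$$\hat P_e(s')\le(1+\alpha)P_e^*(s')+C\Lambda/(\alpha N_e).$$

Thus $\hat P_eY\le(1+\alpha)P_e^*Y+C\Lambda n_0/N_e$. Let $y_h$ be the conditional expectation of $Y$ at the $h$th state of the episode. Then $y_1=v^++H$ and $y_{H+1}=H$. Maximin play gives

$$y_h\le\mathbb E_t\,r^+_{e_{t,h}}+(1+\alpha)y_{h+1}+C\,\mathbb E_t[\Lambda n_0/N_{e_{t,h}}].$$

Since $r_e^+\le1+n_0/N_e$ and $\alpha\le1$, backward induction yields $y_h\le C(1+\mathbb E_t\Omega_t)$. Summing the last display over $h$ now gives

$$\mathbb E_t\delta_t\le\alpha\sum_hy_{h+1}+C\,\mathbb E_t\Omega_t\le C(\alpha+\mathbb E_t\Omega_t).\qquad\square$$

**Theorem 5 (Scale-free worst-case regret).** *Assume (3). For every $p\in(1,\bar p]$, $u>0$, and $T\ge1$, StratLeader satisfies*

$$\sup_{\nu\in\mathcal H_{p,u}}R_T(\nu)\le Cu^{1/p}T^{1-\rho\gamma_p}\log^4(eT).$$

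*Proof.* Consider any prefix of a run of length $T$. In each phase, the deficits of the leader episodes sum to at most $\beta T+3H\sqrt{n_0}$. In guard episodes, substitute (8) into (7). The terms $m\zeta_t$ have nonpositive expectation, and $n_0^{-1/2}\le T^{-\rho\gamma}$. Summing over at most $C\Lambda$ phases bounds the expected regret by

$$C\sigma\big(\Lambda\beta T+\Lambda^2n_0+T^{1-\rho\gamma}\big)\le C\sigma\Lambda^4\big(T^{1-\rho\bar\gamma}+T^\rho+T^{1-\rho\gamma}\big).$$

By (3), $\rho\le1-\rho\bar\gamma\le1-\rho\gamma$. The last exponent is at least $2/3$, so the sum over runs is geometric. □

## 5 Fixed Instances and the Sharp Frontier

On a fixed game, the learner eventually selects the correct stratum and Lemma 2 applies. We must also show that the opponent gains little by triggering the guard.

**Theorem 6 (Every fixed game).** *Assume (3) and let $p\in(1,2]$. Suppose that $\rho=0$ or $p\ge2-1/\bar p$. On every fixed game with finite $p$th moments, StratLeader satisfies*

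$$R_T(\nu)=O\big(T^{\max\{\rho,\,2/p-1\}}\log^4T\big).$$

*In particular, the learner with $\rho=0$ uses no tail information and has regret $O(T^{2/p-1}\log^4T)$ for every $p$.*

*Proof.* In this proof, constants may depend on $\nu,p,\bar p,\rho$, but not on the opponent. Finitely many runs cost a constant. Consider any prefix of a run whose length $T$ is large.

*Step 1: the stratum is identified.* Fix an accurate phase with young set $U$. Let $z=z(U,M)\in\Gamma$ agree with $\theta^*$ at mature entries and have payoff $M$ and uniform transitions on $U$. For $M\ge2H\sigma$, backward induction gives $z_0\ge V$.

For each of the finitely many $U$, the function $M\mapsto\kappa(z(U,M))$ is semialgebraic. It is therefore bounded by a power of $M$ for large $M$ (fact (iv) in Appendix A). Since $M=\log(e\lambda)$, we eventually have $\lambda\ge20d^3\kappa(z)^2G^2$ with $G=H(M+2)$.

By (6) and $n_0\ge\Lambda^2$, the coordinates of $\hat z$ and $z$ differ by at most $C\Lambda^{-\gamma}$ at mature entries. They agree at young entries. Backward induction bounds the difference of their values by $CM\Lambda^{-\gamma}$. Since $\lambda=\log(e\Lambda)$, eventually $|\hat z-z|\le\lambda^{-3}$.

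Thus $\bar B(\hat z,\lambda^{-3})$ contains $z$ and lies inside $B(z,1/\kappa(z))$. By Lemma 1, the selected $k$ satisfies $z\in F_k\setminus F_{k+1}$. The definition of $\bar z$ then gives $|\bar z-z|\le2\lambda^{-3}\le\lambda^{-2}$ and

$$\sum_{l\ge1}N_l(\bar z_l-z_l)^2\le4\sum_{l\ge1}N_l(\hat z_l-z_l)^2\le C\Lambda T^{1-2\gamma}.$$

Every model in $\mathcal K$ has values bounded by $G$, and $e$ is visited at most $N_e$ times. All hypotheses of Lemma 2 hold.

*Step 2: leader episodes.* Let $z^*=(V,\theta^*)$, and let $(r^t,P^t)$ be the model played in episode $t$. Write $s_h$ and $e_h$ for the states and entries of that episode. Expanding (5) and using $z_{t,0}=W_t(s_1)$ gives

$$g_t=\langle\phi_t,z_t-z^*\rangle+\xi_t,$$

where

$$\xi_t=\sum_h\big[W_t(s_h)-r^t_{e_h}-P^t_{e_h}W_t\big]+\sum_h\big[P^*_{e_h}W_t-W_t(s_{h+1})\big].$$

The first sum has nonpositive conditional mean by maximin play. The second has mean zero. Hence $\mathbb E_t\xi_t\le0$ and $|\xi_t|\le CM$.

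Since $z_0\ge V$, the quantity $\langle\phi_t,z-z^*\rangle$ is at most $CM$ times the number of young entries visited. By Lemma 2, the leader episodes of the phase satisfy

$$\sum g_t\le\sum\xi_t+C\lambda^2\Lambda T^{1-2\gamma}+CM\cdot\#\{\text{visits to young entries}\}.\tag{9}$$

Each entry is visited at most $2n_0$ times while young during the whole run. The expected regret of all leader episodes is therefore at most

$$C\lambda^2\Lambda^2T^{1-2\gamma}+CMn_0\le C\Lambda^3T^{\max\{\rho,1-2\gamma\}}.$$

If $\rho=0$, then $\delta_t\le3H\sqrt{n_0}<\beta$ for large $T$, so there are no guard episodes. Summing over runs costs at most one more logarithm and proves this case.

*Step 3: guard episodes.* Let $\rho>0$. The assumption on $p$ reads $p-1\ge\bar\gamma$. Together with (3), it gives $\gamma\ge\bar\gamma/(1+\bar\gamma)\ge\rho\bar\gamma$. We distinguish two kinds of accurate phase.

Suppose first that every mature entry has $\mu_e=0$. Then $|g_t-V|\le\sigma\Omega_t$. If $V\le0$, this gives $g_t\le\sigma\Omega_t$. If $V>0$, Lemma 4 gives $V\le m\zeta_t+V/2+C\Omega_t$ for large $T$, and so $g_t\le2m\zeta_t+C\Omega_t$. In both cases the guard episodes cost at most $C\Lambda n_0$, plus terms with nonpositive conditional mean.

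Suppose next that some mature entry has $\mu_e>0$. Then $c\le\hat\sigma\le C$ for a constant $c>0$. By the definition of the deficit,

$$\hat\sigma\delta_t=(\hat\sigma v^+-V)+g_t+\sum_h\big(r^*-\hat r-\hat\sigma\omega\big)_{e_{t,h}}.\tag{10}$$

Over any $n$ episodes of the phase, (6) gives

$$\sum_t\sum_h|\hat r-r^*|_{e_{t,h}}\le C\sum_e\min\{n,N_e\}(\Lambda/N_e)^\gamma\le C\Lambda^\gamma n^{1-\gamma}.\tag{11}$$

Set $\xi_t=0$ outside the leader episodes of accurate phases. By Azuma's inequality and a union bound, with probability at least $1-1/T$ every sum of consecutive $\xi_t$ is at most $CM\sqrt{T\Lambda}$. On this event, the right sides of (9) and (11) are at most $o(\beta T)$, because $1-\rho\bar\gamma\ge\max\{\rho,1-\gamma\}$ and $1-\gamma\ge1/2$.

If the guard is triggered, the deficits of at most $T$ leader episodes sum to more than $\beta T$. Summing (10) over them then shows that

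$$\hat\sigma v^+-V\ge\hat\sigma\beta/2 .\tag{12}$$

Guard episodes in phases violating (12) thus cost at most $C$ in expectation.

Whether (12) holds is determined at the start of the phase. When it does, combine (8), (10), and (11), and use $n_0^{-1/2}=o(\beta)$. The first $n$ guard episodes satisfy

$$\sum g_t\le\hat\sigma\sum\zeta_t-\tfrac c4\beta n+C\Lambda^\gamma n^{1-\gamma}+C\Lambda n_0 .$$

The maximum over $n$ of the two middle terms is at most

$$C\Lambda\beta^{-1/(p-1)}\le C\Lambda T^{\rho\bar\gamma/(p-1)}\le C\Lambda T^\rho .$$

All guard episodes of the run therefore cost at most $C\Lambda^2n_0\le C\Lambda^4T^\rho$ in expectation. Since $\rho>0$, the sum over runs is geometric. □

We turn to lower bounds. They use $2\times2$ matrix games. These embed in every size with at least two actions per player, by duplicating actions and setting later payoffs to zero.

**Theorem 7 (The cost of mixed play).** *Fix $p\in(1,2]$. For every learner, even one that knows $p$ and $u$, there is a $2\times2$ game $\nu\in\mathcal H_{p,25}$ with*

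$$R_T(\nu)\ge c_p\,\frac{T^{2/p-1}}{\log^4(eT)}\qquad\text{for all }T\ge1,$$

*where $c_p>0$ depends only on $p$.*

*Proof.* Choose an integer $K$ with $K^\gamma\ge5$. For $l\ge1$, put $\pi_l=K^{-l}$ and $\alpha_l=\pi_l^\gamma/l^2$. Given signs $\chi_l\in\{\pm1\}$, let $Z=\chi_l\alpha_l/\pi_l$ with probability $\pi_l$, and $Z=0$ otherwise. We call $l$ the *level* of a nonzero draw. Different levels have different magnitudes. We have

$$\mathbb E|Z|^p=\sum_ll^{-2p}\le2,\qquad\vartheta:=\mathbb EZ=\sum_l\chi_l\alpha_l\in[-1/4,1/4].$$

For $i,j\in\{\pm1\}$, let the payoff be $ij+(i-j)Z$. Its $L^p$ norm is at most $5$. If the players' mean actions are $x$ and $y$, its mean is

$$(x-\vartheta)(y+\vartheta)+\vartheta^2 .$$

The value is therefore $\vartheta^2$.

We choose the signs in order. Given $\chi_1,\dots,\chi_{k-1}$, let $\vartheta_k=\sum_{l<k}\chi_l\alpha_l$ and $n=K^{k-1}$. The opponent plays independent actions of mean $-\vartheta_k$ until $n$ rounds have passed or a draw of level at least $k$ has been observed. Let $\tau$ be the number of these rounds. Afterwards it plays with mean $-\vartheta$, which adds zero expected regret.

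Since $n\sum_{l\ge k}\pi_l\le1/2$, we have $\mathbb E\tau\ge n/2$. With $\eta=\vartheta-\vartheta_k$, the regret at any $T\ge n$ is

$$\eta^2\,\mathbb E\tau+\eta\,\mathbb E\sum_{t\le\tau}(\vartheta_k-i_t).$$

The law of $(\tau,i_1,\dots,i_\tau)$ does not depend on $\chi_k,\chi_{k+1},\dots$. Choose $\chi_k$ to be the sign of the last expectation. Whatever the later signs are, $\eta$ has sign $\chi_k$ and $|\eta|\ge\alpha_k/2$. Hence $R_T\ge\alpha_k^2K^{k-1}/8$. Use this for $K^{k-1}\le T<K^k$. □

**Corollary 8 (Sharp unknown-scale frontier).** *Fix $p\in(1,2]$ and a size with at least two actions per player. A pair $(a,b)\in[0,1]^2$ is attained at order $p$ by some learner if and only if*

$$a\ge\frac p{2p-1},\qquad a+\gamma_p\,b\ge1,\qquad b\ge\frac2p-1 .$$

*Proof.* For sufficiency, take $\bar p=p$ and $\rho=\min\{b,p/(2p-1)\}$. Since $p\ge2-1/p$, Theorems 5 and 6 apply.

The third condition is necessary by Theorem 7. For the others we use the bandit tradeoff of Genalti and Metelli, as stated in Theorem 4 of Dewasurendra (2026). If a bandit policy has regret at most $u^{1/p}\Phi(T)$ under (1) for all $u$ and $T$, with $\Phi(T)=o(T)$, then on every instance with a suboptimal arm

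$$\liminf_{T\to\infty}\frac{R_T}{(T/\Phi(T))^{1/\gamma}}>0 .$$

Bandits are games in which the opponent's action is irrelevant. Thus $b\ge(1-a)/\gamma$, the case $a=1$ being trivial. A learner that attains $(a,b)$ also attains $(a,a)$, so $a\ge(1-a)/\gamma$ as well. □

Taking $\bar p=2$ in Theorems 5 and 6 removes the knowledge of $p$ over an interval.

**Corollary 9 (Several orders at once).** *Fix $\rho\in[0,2/3]$. One learner attains*

$$\big(1-\rho\gamma_p,\ \max\{\rho,\,2/p-1\}\big)\tag{13}$$

*at every order $p\in[3/2,2]$. For $\rho\ge1/3$, all these pairs lie on the frontier (2).*

In bandits, the corresponding statement holds for all $p\in(1,2]$. In games it does not.

**Theorem 10 (The price of an unknown order).** *Fix $p\in(1,2]$ and $0\le a<1/p^2$. There is a $2\times2$ game $\nu$ with finite $p$th moments that has the following property. Suppose a learner satisfies $R_T\le C_0LT^a$ for all $T$, all $L>0$, and all games with payoffs in $[-L,L]$. Then*

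$$\limsup_{T\to\infty}\frac{\log R_T(\nu)}{\log T}\ge\frac1{p^2}.$$

The proof is in Appendix C. A learner attaining (13) at order $2$ with $\rho\in(0,2/3]$ satisfies the regret hypothesis for every $a>1-\rho/2$. Choose $p$ with $1/p^2>1-\rho/2$. Then $1/p^2$ exceeds both $\rho$ and $2/p-1$, so this learner misses (13) at order $p$ by a polynomial factor.

Table 2: Endpoints $(a,b)$ of the unknown-scale frontier in games.

| $p$ | smallest worst-case exponent | smallest fixed-instance exponent |
|---|---|---|
| $2$ | $(2/3,\,2/3)$ | $(1,\,0)$ |
| $3/2$ | $(3/4,\,3/4)$ | $(8/9,\,1/3)$ |
| $4/3$ | $(4/5,\,4/5)$ | $(7/8,\,1/2)$ |

## 6 Related Work and Discussion

**Known parameters.** Bubeck et al. (2013) established the heavy-tailed bandit rates, and Chen et al. (2026) study heavy-tailed MDPs. For games with light tails, O'Donoghue et al. (2021) and Xie et al. (2020) obtain $\sqrt T$ regret against the value. Liu et al. (2026) obtain this order with unobserved opponent actions.

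The closest fixed-instance work is that of Maiti et al. (2025). They show that several standard algorithms lose $\sqrt T$ on fixed $2\times2$ games. They obtain polylogarithmic regret for matrix games when the whole matrix is observed with noise, and for $2\times2$ games under bandit feedback. The idea of correcting an estimated equilibrium locally, in response to the opponent, appears there.

**Unrestricted adaptation.** Hadiji and Stoltz (2023) found the first tradeoff of this kind, for an unknown range. Dewasurendra (2026) and Genalti and Metelli (2026) settle the heavy-tailed bandit case. We use their criteria and lower bound, and the median-of-means envelope of the former. Dann et al. (2023) inflate an estimated scale to handle unknown value ranges in MDPs. Tsuchiya et al. (2026) give scale-invariant dynamics for fast convergence in games.

**Techniques.** Assigning a large payoff to young entries comes from R-max (Brafman and Tennenholtz, 2002). The identity in Step 2 is a form of the simulation lemma, and (4) is follow-the-regularized-leader. Real algebraic methods in stochastic games go back to Bewley and Kohlberg (1976). Active manifolds and stratifications are established tools in nonsmooth optimization (Lewis, 2002; Bolte et al., 2007). Our addition is the use of triangular charts to get second-order regret uniformly over sample counts chosen by an opponent. The opponent in Theorem 7 is nonrevealing in the sense of Aumann and Maschler (1995).

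**Scope.** The results determine exponents of $T$. We have not optimized logarithms or the dependence on the size of the game. The instance-dependent constant in Theorem 6 can be extremely large, and we give no efficient way to compute the strata. The opponent's actions must be observed. Theorem 10 shows that some restriction on the unknown order is needed in Corollary 9, but we do not claim that $3/2$ is the exact threshold.

## 7 Conclusion

The bandit tradeoff for an unknown scale does not depend on the ability to force exploration. It remains attainable against an arbitrary opponent down to the fixed-instance exponent $2/p-1$, and no learner does better on all games. With finite variance that exponent is zero, and one parameter-free learner secures the value of every finite episodic zero-sum Markov game at polylogarithmic cost.

## References

Aumann, R. J. and Maschler, M. (1995). *Repeated Games with Incomplete Information*. M.I.T. Press.

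Bewley, T. and Kohlberg, E. (1976). The asymptotic theory of stochastic games. *Mathematics of Operations Research*, 1(3):197–208.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Bolte, J., Daniilidis, A., Lewis, A., and Shiota, M. (2007). Clarke subgradients of stratifiable functions. *SIAM Journal on Optimization*, 18(2):556–572.

Brafman, R. I. and Tennenholtz, M. (2002). R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *Journal of Machine Learning Research*, 3:213–231.

Bubeck, S., Cesa-Bianchi, N., and Lugosi, G. (2013). Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59(11):7711–7717.

Chen, Y., Liu, Y., Huang, J., Du, Y., and Huang, L. (2026). Best-of-both-worlds for heavy-tailed Markov decision processes. *arXiv:2602.01295*.

Dann, C., Wei, C.-Y., and Zimmert, J. (2023). A unified algorithm for stochastic path problems. In *Algorithmic Learning Theory*.

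Dewasurendra, P. (2026). A sharp adaptation frontier for heavy-tailed bandits with unknown moments. Manuscript.

Genalti, G. and Metelli, A. M. (2026). Parameter-free heavy-tailed bandits. *arXiv:2607.29460*.

Hadiji, H. and Stoltz, G. (2023). Adaptation to the range in $K$-armed bandits. *Journal of Machine Learning Research*, 24(13):1–33.

Lewis, A. S. (2002). Active sets, nonsmoothness, and sensitivity. *SIAM Journal on Optimization*, 13(3):702–725.

Liu, J., Luo, H., Ratliff, L. J., and Zhang, Z. (2026). Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. *arXiv:2611.01649*.

Maiti, A., Jamieson, K., and Ratliff, L. J. (2025). On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback. *arXiv:2306.13233*.

O'Donoghue, B., Lattimore, T., and Osband, I. (2021). Matrix games with bandit feedback. In *Uncertainty in Artificial Intelligence*.

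Tsuchiya, T., Luo, H., and Ito, S. (2026). Scale-invariant fast convergence in games. *arXiv:2602.11857*.

Xie, Q., Chen, Y., Wang, Z., and Yang, Z. (2020). Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. In *Conference on Learning Theory*.

## A Proof of the Stratification Lemma

We use four standard facts (Bochnak et al., 1998, Chapter 2).

(i) Sets defined by first-order formulas over the ordered field $\mathbb R$, with real parameters, are semialgebraic.

(ii) A semialgebraic set is a finite disjoint union of semialgebraic smooth submanifolds.

(iii) A nonempty semialgebraic set $Y$ has $\dim\bar Y=\dim Y$ and $\dim(\bar Y\setminus Y)<\dim Y$.

(iv) A semialgebraic function $f:[1,\infty)\to\mathbb R$ satisfies $|f(x)|\le x^N$ for some $N$ and all large $x$.

**Construction.** Given a nonempty $F_k$, partition it into submanifolds by (ii). At each point, record the dimension of the projection of the tangent space onto every subset of the coordinates. Split each submanifold according to this list of ranks. By (i), the finitely many resulting pieces $Y$ are semialgebraic.

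Let $F_{k+1}$ be the closure of $\bigcup_Y(\bar Y\setminus Y)$. It is contained in $F_k$ and has smaller dimension by (iii). Hence $F_{d+1}=\emptyset$.

A point $z\in F_k\setminus F_{k+1}$ lies in the closure of no piece other than its own. Near $z$, the set $F_k$ is therefore a smooth manifold on which all the recorded ranks are constant.

**Charts.** Fix an ordering. Let $I$ contain the coordinates at which the rank of the initial segment increases. These coordinates form a basis of the dual of the tangent space at $z$. By the inverse function theorem, for some $R>0$ the projection $y\mapsto y_I$ maps $F_k\cap B(z,R)$ diffeomorphically onto a neighborhood of $z_I$. Take $R$ small enough that the ranks are constant there, and let $\psi$ be the inverse.

Let $J$ be the initial segment ending at $l$. The map $x\mapsto\psi(x)_J$ has rank $|I\cap J|$ everywhere, and the coordinates $x_{I\cap J}$ are among its components. Thus the differential of $\psi_l$ is a combination of their differentials. This proves (c).

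**The function $\kappa$.** Call $\kappa\ge1$ *admissible* for $z$ if $B(z,1/\kappa)$ misses $F_{k+1}$ and the following holds for every ordering. There are $I$ and $R\ge1/\kappa$ such that each $x\in B(z_I,1/\kappa)$ is the projection of exactly one point $\psi(x)\in F_k\cap B(z,R)$, and this $\psi$ is $C^2$ and satisfies (b) and (c).

Admissibility implies (a). It holds for large $\kappa$ by the preceding paragraphs, and it persists as $\kappa$ increases. It is also a first-order property of $(z,\kappa)$, because $\psi$ is defined by $F_k$, $z$, $I$, and $R$. Let $\kappa(z)$ be one plus the infimum of the admissible values. This function is semialgebraic by (i). □

## B Proof of the Second-Order Regret Bound

Write $\kappa=\kappa(z)$. Fix $t\le n$, and put $w_0=t$ and $w_l=N_l$ for $l\ge1$. Order the coordinates by decreasing weight and take $I$ and $\psi$ from Lemma 1. For $\eta\in\mathbb R^I$, let $\|\eta\|^2=\sum_{l\in I}w_l\eta_l^2$.

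By (c), $\psi_l$ involves only coordinates of weight at least $w_l$. Together with (b) and Cauchy–Schwarz, this gives

$$w_l\,(D\psi_l[\eta])^2\le d\kappa^2\|\eta\|^2,\qquad w_l\,|D^2\psi_l[\eta,\eta]|\le d\kappa\|\eta\|^2 .\tag{14}$$

In particular,

$$\|\psi(x)-\psi(x')\|_t\le d\kappa\|x-x'\|.\tag{15}$$

Both displays also hold with all weights equal to one.

**The domain is convex in the chart.** The ball $\bar B(\bar z,1/\lambda)$ lies in $B(z,1/\kappa)$. On $O=\bar B(\bar z_I,1/\lambda)$ we have $|\psi(x)-\bar z|\le d\kappa/\lambda$. By (a) and (14), the second derivative of $|\psi(x)-\bar z|^2$ in direction $\eta$ is at least

$$2|\eta|^2-2d^3\kappa^2|\eta|^2/\lambda\ge0 .$$

Hence $\{x\in O:|\psi(x)-\bar z|\le1/\lambda\}$ is convex. Its image under $\psi$ is $\mathcal K$.

**The objective is strongly convex in the chart.** Let $f_t$ be the objective in (4) and put $S=\sum_{t'<t}\phi_{t'}$, so that $|S_l|\le Gw_l$. On $O$,

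$$\begin{aligned}D^2(f_t\circ\psi)[\eta,\eta]&=2\lambda\sum_lw_l(D\psi_l[\eta])^2+\sum_l\big(S_l+2\lambda w_l(\psi_l-\bar z_l)\big)D^2\psi_l[\eta,\eta]\\&\ge\big(2\lambda-d^2\kappa(G+2d\kappa)\big)\|\eta\|^2\ \ge\ \lambda\|\eta\|^2 .\end{aligned}$$

Strong convexity on a convex set, followed by (15), gives

$$f_t(y)\ge f_t(z_t)+\frac\lambda{2d^2\kappa^2}\|y-z_t\|_t^2\qquad(y\in\mathcal K).$$

This inequality does not mention the chart, so the chart may change with $t$. It implies

$$\min_{\mathcal K}\{f_t+\langle\phi_t,\cdot\rangle\}\ge f_t(z_t)+\langle\phi_t,z_t\rangle-\frac{d^2\kappa^2}{2\lambda}\Big(\frac1t+\sum_{l\ge1}\frac{\phi_{t,l}^2}{N_l}\Big).$$

We have $f_{t+1}\ge f_t+\langle\phi_t,\cdot\rangle$, $f_1(z_1)=0$, and $\sum_t\phi_{t,l}^2/N_l\le G^2$. From now on let $S=\sum_{t\le n}\phi_t$. Telescoping gives

$$\sum_{t\le n}\langle\phi_t,z_t-z\rangle\le\min_{y\in\mathcal K}\big\{\langle S,y-z\rangle+\lambda\|y-\bar z\|_n^2\big\}+1+\log n .\tag{16}$$

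**Removing the error in the value.** Put

$$Q=\sum_{l\ge1}N_l(\bar z_l-z_l)^2,\qquad\Delta=|\bar z_0-z_0|,\qquad E=\|\bar z-z\|_n^2=Q+n\Delta^2 .$$

It remains to show that the minimum in (16) is at most $\lambda^2Q$. If $n\Delta^2\le4dG^2Q$, take $y=z$ and note that $\lambda E\le\lambda^2Q$.

Otherwise, use $S_0=-n$ and $|S_l|\le G\min\{n,N_l\}\le G\sqrt{nN_l}$ to get

$$|\langle S,\bar z-z\rangle|\ge n\Delta-G\sqrt{ndQ}\ge n\Delta/2 .$$

Take the chart for $t=n$, let $\eta=\bar z_I-z_I$, and set $y^\pm=\psi(z_I\pm\eta)$. Then $y^+=\bar z$ and $\|\eta\|^2\le E$. Also $y^-\in\mathcal K$, since $|y^--\bar z|\le2d\kappa\lambda^{-2}\le1/\lambda$. Taylor's formula, (14), and (15) give

$$|\langle S,y^++y^--2z\rangle|\le Gd^2\kappa E,\qquad\|y^--\bar z\|_n^2\le4d^2\kappa^2E .$$

So one of $y^+$ and $y^-$ makes the bracket in (16) at most

$$-\frac{n\Delta}2+5\lambda d^2\kappa^2E\le-\frac{n\Delta}2+\frac{\lambda^2}4\big(Q+n\Delta^2\big)\le\lambda^2Q .$$

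The last step uses $\Delta\le\lambda^{-2}$. □

## C Proof of the Unknown-Order Lower Bound

**The game.** Let $T_k=T_1^{k!}$ for a large integer $T_1$, and put

$$\pi_k=\frac1{8T_k},\qquad\alpha_k=\frac{\pi_k^\gamma}{k^2},\qquad\pi_k'=\frac1{8T_k\alpha_k},\qquad\alpha_k'=\frac{(\pi_k')^\gamma}{k^2}.$$

Let $Y=\alpha_l/\pi_l$ with probability $\pi_l$ for each $l\ge1$, and $Y=0$ otherwise. Call $l$ the level of the draw, and set $Z=\mathbb EY-Y$. Define $Z'$ in the same way from the primed sequences. For large $T_1$, these are valid laws and each draw determines its level. Both variables have mean zero, and their $p$th moments are finite as in Theorem 7.

The learner's action is $i\in\{\pm1\}$. Column 1 pays $iZ$ and column 2 pays $Z'-i$. The mean payoffs are $0$ and $-i$, so the value is $0$. This is the game $\nu$.

**A bounded imitation.** Fix a large $k$ and put $T=T_k$. Call a draw *high* if its level is at least $k$. Let $\nu'$ be the game obtained by conditioning $Z$ and $Z'$ on not being high. Its payoffs are bounded by $O(T_{k-1})=T^{o(1)}$.

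Since $\pi_k=o(\alpha_k)$ and $\pi_k'=o(\alpha_k')$, the conditioned variables have means $\eta=(1+o(1))\alpha_k$ and $\eta'=(1+o(1))\alpha_k'$. Against mean action $x$, the columns of $\nu'$ pay $\eta x$ and $\eta'-x$. Both equal the value of $\nu'$ at $x^*=\eta'/(1+\eta)$.

**The opponent.** In $\nu$, the opponent plays column 2 independently with probability $y=\eta/4$ until a high draw appears. Afterwards it plays column 1, which adds zero regret. Before that, a high draw occurs in each round with a probability $\pi\le1/(2T)$ that does not depend on the learner's action.

Conditionally on no high draw so far, the history has the same law as in $\nu'$ against an opponent who plays column 2 independently with some probability $y'=(1+o(1))y$. Let $x_t$ be the learner's expected action at time $t$ in this second experiment.

Its expected regret there in round $t$ is

$$(x^*-x_t)\big((1-y')\eta-y'\big),$$

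and the last factor is at least $\eta/2$. The assumed bound for bounded games gives

$$\sum_{t\le n}(x^*-x_t)\le T^{a+o(1)}/\eta\qquad\text{for all }n\le T .$$

In $\nu$, the expected regret in round $t$ is $y(1-\pi)^{t-1}x_t$. The weights $(1-\pi)^{t-1}$ decrease and lie in $[1/2,1]$ for $t\le T$. Summation by parts yields

$$R_T(\nu)\ge y\Big(\frac{Tx^*}2-\frac{T^{a+o(1)}}\eta\Big)=T^{(1-\gamma)^2-o(1)}-T^{a+o(1)} .$$

Since $(1-\gamma)^2=1/p^2>a$, letting $k\to\infty$ proves Theorem 10. □
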